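# On ψ-Learning With an Unrestricted Kernel

Claude

*Autonomous unpublished manuscript*

The error bound of Shen, Tseng, Zhang, and Wong (2003) for ψ-learning requires the candidate classification sets to have small bracketing entropy. For a Sobolev kernel that entropy is infinite. We prove a bound that contains theirs, up to constants, and counts only decision functions with little probability inside the margin. We then show that controlling the volume of the margin, at a single width, gives the sign sets of a Sobolev ball of order $p$ the entropy exponent of a hypersurface of smoothness $p-1/2$. Consequently, in every dimension $d$ and for every integer $p>d/2+1$, ordinary kernel ψ-learning attains the minimax rate for smooth decision boundaries at every noise exponent, up to a factor $\exp(c\sqrt{\log n})$. On the line, with bounded noise, it attains the rate $n^{-1}$.

KEY WORDS: Decision boundary; Margin; Metric entropy; Minimax rate; O-minimality; Sobolev kernel.

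## 1. INTRODUCTION

Kernel classifiers need no model for the shape of the decision boundary. The classifiers known to estimate a smooth boundary at the best possible rate, in contrast, typically search over a class of sets designed for that purpose (Mammen and Tsybakov 1999; Tsybakov 2004). It is natural to ask whether a plain kernel method can do as well.

Shen, Tseng, Zhang, and Wong (2003), hereafter STZW, introduced ψ-learning, which replaces the hinge loss by a bounded loss. Their Theorem 1 bounds its error through the bracketing entropy of the sets $\{f\ge0\}$ with $f$ of bounded penalty. Shrinking $f$ lowers its penalty and leaves its sign unchanged, so for a Sobolev kernel these sets include every closed set, and the theorem gives no rate. The nonlinear example of STZW is accordingly one-dimensional and limits the number of roots of the candidates.

We show that the loss itself supplies the missing restriction. It charges for every observation in the margin band $\{|f|\le\gamma\}$, and a smooth function with a thin band has a simple sign set. Theorem 1 is a general error bound that retains this charge. Theorem 2, the main technical result, bounds the entropy of smooth functions' sign sets when the band is thin. Theorem 3 combines them and gives the minimax exponent. This exponent is strictly larger than the one obtained from the size of a ball in the kernel space.

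Section 2 describes the method. Section 3 states the results and relates them to earlier work. Section 4 lists what remains open, and the Appendix contains the proofs.

## 2. ψ-LEARNING

### 2.1 Framework

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in S\times\{-1,1\}$. Put $Sign(0)=1$, $f^*(x)=P(Y=1|X=x)-1/2$, and $\bar f=Sign(f^*)$. The accuracy of a decision function is measured by
$$e(f)=P(Y\ne Sign f(X))-P(Y\neq\bar f(X))=E\big[2|f^*|\,I(Sign f\ne\bar f)\big].$$

The loss $\psi$ is measurable. It equals 2 on $(-\infty,0]$, takes values in $[0,U]$ on $(0,1]$, where $U\ge2$, and vanishes on $(1,\infty)$. A tie thus counts as an error. The two choices proposed by STZW are $\psi_0(u)=1-u$ and $\psi_1(u)=2(1-u)$ on $(0,1]$.

Given a class $\mathcal F$, a penalty $J\ge0$, and a tuning parameter $C=1/(n\lambda)$, let $\hat f\in\mathcal F$ minimize
$$n^{-1}\sum_{i=1}^n\psi(Y_if(X_i))+\lambda J(f) \tag{1}$$
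to within a tolerance $\eta_n\ge0$. In kernel ψ-learning with a free intercept, $J(f)=\frac12\min_t\|f-t\|_K^2$.

### 2.2 Properties of ψ

We use constants $\gamma\in[0,1]$, $\psi_*\in[0,2]$, and $c_0\in(0,1]$ such that
$$\psi\ge\psi_*\ \text{ on }(0,\gamma],\qquad \psi_*-1+2|f^*(X)|\ge c_0\ \text{ almost surely}. \tag{2}$$
Every $\psi$ satisfies (2) with $\gamma=0$, $\psi_*=2$, and $c_0=1$. The loss $\psi_1$ satisfies it for every distribution with $\gamma=1/4$, $\psi_*=3/2$, and $c_0=1/2$. If $|f^*|\ge h>0$, then $\psi_0$ satisfies it with $\gamma=c_0=h$ and $\psi_*=1-h$.

A *skeleton* of $f$ is a measurable function $\tilde f:S\to\{-1,0,1\}$ that equals $Sign f$ wherever it is nonzero and vanishes only at points where $|f|\le\gamma$. Let $l(1)=0$, $l(0)=\psi_*$, and $l(-1)=2$.

**Proposition 1.** Under (2), every skeleton satisfies $\psi(yf(x))\ge l(y\tilde f(x))$ and
$$E\,l(Y\tilde f(X))-E\,l(Y\bar f(X))\ge \tfrac{c_0}{2}\big\{e(f)+P(\tilde f=0)\big\}.$$

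The loss $l$ has the form used in classification with a reject option (Herbei and Wegkamp 2006). Here rejection is never profitable, so a small risk forces a thin band.

## 3. LEARNING THEORY

### 3.1 Theory

Choose a skeleton for each $f\in\mathcal F$. The choice enters only the analysis and may depend on $P$ and $n$. Define
$$\Phi(f)=e(f)+P(\tilde f=0)+\lambda J(f),\qquad \mathcal G(b)=\{\tilde f:\ f\in\mathcal F,\ \Phi(f)\le b\}.$$
For functions with values in $\{-1,0,1\}$ we use the distance $P(g\ne g')$. Let $H(u,\mathcal G)$ be the logarithm of the least number of balls of radius $u$ that cover $\mathcal G$. Let $H_B(u,\mathcal G)$ be its analog for brackets $g^l\le g\le g^u$ with $P(g^l\ne g^u)\le u$.

*Assumption A.* Some $f_0\in\mathcal F$ satisfies $\frac12E\psi(Yf_0(X))-P(Y\ne\bar f(X))\le s_n$.

*Assumption B.* For some $0<\alpha\le\infty$ and $c_1\ge2$, $P(|f^*(X)|\le u)\le(c_1u)^\alpha$ for all $u>0$. For $\alpha=\infty$ this means $|f^*(X)|\ge1/c_1$ almost surely. We write $\beta=\alpha/(\alpha+1)$, with $\beta=1$ if $\alpha=\infty$.

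*Assumption C.* For some $\varepsilon_n>0$ and all $b\in[\varepsilon_n,5U]$,
$$H_B(c_2b,\mathcal G(b))\le c_2nb,\qquad \int_{c_2b}^{b^\beta}\Big\{\frac{H(u,\mathcal G(b))}{u}\Big\}^{1/2}du\le c_2n^{1/2}b. \tag{3}$$

*Assumption D.* Condition (2) holds.

**Theorem 1.** There is a constant $c_2>0$, depending only on $\alpha,c_0,c_1$, and $U$, such that Assumptions A–D imply
$$P\big(e(\hat f)\ge\delta\big)\le3\exp\big(-c_2n\delta^{2-\beta}\big)$$
for all $\delta\ge\delta_n=\max\{\varepsilon_n,\ (s_n+\lambda J(f_0)+\eta_n)/c_2\}$.

**Corollary 1.** Under the same assumptions, $E\,e(\hat f)=O(\delta_n+n^{-1/(2-\beta)})$.

*Remark 1.* Up to the values of the constants, Theorem 1 of STZW follows from the case $\gamma=0$, $\tilde f=Sign f$. Their $\delta_n^2$ is our $\delta_n$, and $2-\beta=(\alpha+2)/(\alpha+1)$. After a change of variable, their entropy condition, in the form their proof uses, bounds a larger version of the integral in (3). It has $H_B$ in place of $H$, all functions with $\lambda J(f)\le b$ in place of $\mathcal G(b)$, and a lower limit of order $b^2$. By monotonicity it also gives the first inequality in (3).

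*Remark 2.* The essential change is the term $P(\tilde f=0)$ in $\Phi$, which can turn an infinite entropy into one with the optimal exponent. It also matters that brackets are needed at only one scale. The proof of Theorem 1 is classical chaining. Stopping the chain at an $L_1$ bracket follows Han (2021).

### 3.2 Smooth Functions With a Thin Margin

From now on $S=[0,1]^d$, $p>d/2+1$ is an integer, and
$$q=p-\tfrac12,\qquad \rho=\frac{d-1}{q},\qquad |f|_p^2=\sum_{1\le|\nu|\le p}\int_S(\partial^\nu f)^2 .$$
Note that $q\ge d/2+1$ and $\rho\neq1$. We write $H^p$ for the Sobolev space and vol for Lebesgue measure.

**Theorem 2.** There is a constant $c=c(d,p)\ge1$ with the following property. For $0<a\le1$ and $A\ge1$, there is a family $\mathcal A(a,A)$ of subsets of $S$ with
$$\log|\mathcal A(a,A)|\le A^{1/q}a^{-\rho}\exp\big\{c\sqrt{\log(2/a)}\big\}.$$
If $|f|_p\le1$ and $\mathrm{vol}\{|f|\le\epsilon\}\le A\epsilon$ for some $\epsilon\in(0,a]$, then some $G\in\mathcal A(a,A)$ satisfies
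$$\{f>a\}\subset G\subset\{f\ge-a\},\qquad \mathrm{vol}\big(G\,\Delta\,\{f\ge0\}\big)\le cAa. \tag{4}$$

The band is controlled at one width only, because that is all the loss provides. The function may be nearly zero on large regions, and its sign set may contain many small droplets, tubes, or sheets. The main work is to count these.

### 3.3 Illustrative Examples

Let $K$ be a kernel whose reproducing kernel Hilbert space is $H^p(S)$ with an equivalent norm, such as a Matérn kernel. We take $\mathcal F=H^p(S)$, with no restriction, and the kernel penalty. We assume that (2) holds with fixed constants and $\gamma>0$. This covers $\psi_1$ for every $\alpha$, and $\psi_0$ for $\alpha=\infty$.

*3.3.1 Smooth Boundaries in Any Dimension.* Fix $L\ge4$. Let $\mathcal P$ consist of the distributions that satisfy Assumption B, for which $X$ has a density between $1/L$ and $L$, and for which $\bar f=Sign f_t$ almost surely, where
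$$\|f_t\|_{H^p}\le L,\qquad P(|f_t(X)|\le u)\le Lu\quad\text{for all }u>0.$$
Every regular level set of an $H^p$ function is an admissible boundary for some $L$, whatever its topology. No smoothness of $f^*$ is assumed. Put
$$\kappa=\min\Big\{\frac{\alpha+1}{\alpha+2+\alpha\rho},\ \frac1{1+\rho}\Big\},$$
with $\kappa=1/(1+\rho)$ if $\alpha=\infty$.

**Theorem 3.** There are constants $c_3,c_4$, independent of $n\ge2$, such that the following holds. If
$$n^{-\kappa}\exp(c_3\sqrt{\log n})\le\delta\le1,\qquad\lambda=\delta^3,\qquad\eta_n\le\delta,$$
then for every $P\in\mathcal P$,
$$P\big(e(\hat f)\ge c_4\delta\big)\le3\exp(-c_2n\delta^{2-\beta}),\qquad E\,e(\hat f)\le c_4\delta .$$
Conversely, every classifier $f_n$ based on the sample has $\sup_{P\in\mathcal P}E\,e(f_n)\ge n^{-\kappa}/c_4$.

Neither $\alpha$ nor $p$ has to be known.

**Corollary 2.** On half of the sample, solve (1) with $\psi_1$ and $\eta_n\le 1/n$, for all integer orders in $(d/2+1,\,d+2+\log n]$ and all $\lambda=8^{-i}$ with $0\le i\le\log_2n$. Select the fit with the fewest errors on the other half. Over each class $\mathcal P$, the result has $E\,e=O(n^{-\kappa}\exp(c\sqrt{\log n}))$ for some $c$.

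*3.3.2 Splines on the Line.* For $d=1$ and $\alpha=\infty$, STZW obtained the rate $n^{-1}\log n$ when a bound on the number of roots is imposed on the candidates. For $p\ge2$, both the restriction and the logarithm can be removed.

**Proposition 2.** Let $d=1$ and $\alpha=\infty$. Suppose that the density of $X$ lies between $1/L$ and $L$, and that $\bar f$ is a step function with finitely many jumps. If $c_5$ is large enough, $\lambda=(c_5/n)^3$, and $\eta_n\le1/n$, then $E\,e(\hat f)=O(n^{-1})$.

*Remark 3.* Some charge for the band is necessary. If $\psi=0$ on $(0,\infty)$, which Assumption D of STZW permits, then a small multiple of any smooth interpolant of the labels is an approximate minimizer of (1), however large its error.

We close this section with a comparison to the literature. The exponent $(\alpha+1)/(\alpha+2+\alpha\rho)$ and the method of our lower bound are due to Mammen and Tsybakov (1999). Rates of this kind have been obtained, sometimes up to logarithms or under further conditions, by minimizing the training error over sets of controlled entropy (Tsybakov 2004; Massart and Nédélec 2006; Han 2021), by penalized boundary fragments (Tsybakov and van de Geer 2005), and by structured networks (Hu, Liu, Shang, and Cheng 2022). The optimality results of Lai, Li, Huang, and Lin (2024) for kernel classifiers assume that $f^*$ is smooth.

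General bounds for margin methods instead measure the size of a ball of functions, through its entropy, eigenvalues, radius, or fat-shattering dimension (Steinwart and Scovel 2007; Shen and Wang 2007; Blanchard, Bousquet, and Massart 2008; Larsen and Schalburg 2025; Alon, Hanneke, Moran, and Waknine 2026). In Section 3.3.1, an approximation error $\delta$ requires a ball of radius $1/\delta$, whose dimension at unit scale is of order $V=\delta^{-d/p}$. Even the optimal bound $(V/n)^{(\alpha+1)/(\alpha+2)}$ for a class of dimension $V$ (Hanneke, Wang, and Xu 2026) would give only the exponent
$$\kappa_0=\{(\alpha+2)/(\alpha+1)+d/p\}^{-1}.$$
Because $\rho<d/p$, we always have $\kappa>\kappa_0$. For $d=2$, $p=3$, and $\alpha=1$, the two exponents are $10/17$ and $6/13$. To our knowledge, Theorem 2 and the optimality of unrestricted Sobolev kernel ψ-learning for smooth boundaries are new.

The proof of Theorem 2 borrows adaptive polynomial approximation from Birman and Solomyak (1967). It also follows Yomdin's idea of transferring tame geometry to smooth functions through polynomials (see Yomdin and Comte 2004). The inclusions in (4) are a disambiguation in the sense of Alon, Hanneke, Holzman, and Moran (2021).

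## 4. DISCUSSION

The margin term in ψ was introduced to fix the scale of $f$. Our results show that it also controls the geometry of the fitted boundary, so that the rate is governed by dimension $d-1$.

We have not removed the factor $\exp(c\sqrt{\log n})$ outside Proposition 2. The order $p=\lfloor d/2\rfloor+1$ is not covered, nor is the loss $\psi_0$ when $\alpha<\infty$. Like the theory of STZW, ours concerns approximate global minimizers and does not address their computation.

## APPENDIX: PROOFS

The letter $c$ denotes a positive constant that may change from line to line, and $x\lesssim y$ means $x\le cy$.

*Proof of Proposition 1.* The pointwise inequality follows from the definition of a skeleton and (2). Given $X$, the expected excess of $l(Y\tilde f)$ over $l(Y\bar f)$ is $4|f^*|$ where $\tilde f=-\bar f$, and is $\psi_*-1+2|f^*|\ge c_0$ where $\tilde f=0$. Finally, $e(f)\le E[2|f^*|I(\tilde f=-\bar f)]+P(\tilde f=0)$. ∎

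*Proof of Theorem 1.* We may assume that $\delta\le1$ and $c_2\le1/(10U)$. Implied constants in this proof do not depend on $c_2$. Write $P_n$ for the sample mean and $l_g=l(Yg(X))$. For $\alpha<\infty$, Assumption B gives $P(Sign f\ne\bar f)\le(c_1u)^\alpha+e(f)/(2u)$ for all $u>0$. Hence
$$P(Sign f\ne\bar f)\lesssim e(f)^\beta,$$
and this is immediate for $\alpha=\infty$.

Fix $b\in[\delta,5U]$ and put $t=c_2nb^{2-\beta}$. Let $u_j=2^{-j}b^\beta$ for $0\le j\le k$, where $2c_2b\le u_k<4c_2b$. For $g\in\mathcal G(b)$, let $g_j$ be its approximation in a minimal $u_j$-cover, and put $g_{-1}=\bar f$. The links $l_{g_j}-l_{g_{j-1}}$ are bounded by 2 and are nonzero with probability $\lesssim u_j$. There are at most $e^{2H_j}$ of them, where $H_j=H(u_j,\mathcal G(b))\le c_2nb\le nu_j$. Also $t\lesssim nu_j$. By Bernstein's inequality, outside an event of probability $e^{-(j+1)t}$, all these links satisfy
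$$(P-P_n)(l_{g_j}-l_{g_{j-1}})\lesssim(u_jH_j/n)^{1/2}+(j+1)(u_jt/n)^{1/2}.$$

Let $l^-_g$ be the pointwise minimum of the loss over a bracket containing $g$, taken from a minimal $c_2b$-bracketing. Then $l_g^-\le l_g$ and $El_g^-\ge El_g-2c_2b$. There are at most $e^{2c_2nb}$ links $l_g^--l_{g_k}$, each nonzero with probability at most $5c_2b$. Outside an event of probability $e^{-(k+2)t}$, their deviations are $\lesssim c_2b+(k+2)(u_kt/n)^{1/2}$. Summing and using (3), we obtain, with probability at least $1-1/(e^t-1)$,
$$P_n(l_g-l_{\bar f})\ge E(l_g-l_{\bar f})-c\,c_2^{1/2}b\qquad\text{for all }g\in\mathcal G(b).$$
For small $c_2$, Proposition 1 now gives
$$P_n\{\psi(Yf)-l_{\bar f}\}+\lambda J(f)\ge c_0b/8\qquad\text{whenever }b/2\le\Phi(f)\le b. \tag{A.1}$$

Next let $\zeta=\psi(Yf_0)-l_{\bar f}$, so that $E\zeta\le2s_n$. The variable $\psi(Yf_0)-l_{Sign f_0}$ is nonnegative with mean at most $2s_n$, and $e(f_0)\le s_n$. Thus $E\zeta^2\lesssim\delta^\beta$. Put $t_0=c_2n\delta^{2-\beta}$. Outside an event of probability $e^{-t_0}$, Bernstein's inequality yields
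$$P_n\{\psi(Y\hat f)-l_{\bar f}\}+\lambda J(\hat f)\le P_n\zeta+\lambda J(f_0)+\eta_n\lesssim c_2^{1/2}\delta. \tag{A.2}$$

Comparison with $f_0$ also shows that $\Phi(\hat f)\le U+3$. If $e(\hat f)\ge\delta$, then $b/2\le\Phi(\hat f)\le b$ for some $b=2^i\delta\le5U$ with $i\ge1$. For small $c_2$, (A.1) and (A.2) are then incompatible. The probability in question is therefore at most $e^{-t_0}+\sum_{i\ge1}1/(e^{2^it_0}-1)$. This is less than $3e^{-t_0}$ when $t_0\ge1$, and for $t_0<1$ the claim is trivial. ∎

*Proof of Corollary 1.* Integrate the tail bound. ∎

We now prepare for Theorem 2. Vectors carry the maximum norm $|\cdot|$, and $tQ$ is the cube concentric with $Q$ and $t$ times as wide. Faces are assigned so that the cubes of a grid are disjoint. For a map $F$ into $\mathbb R^m$, put $\mathcal E_F(Q)=\sum_{|\nu|=p}\int_Q|\partial^\nu F|^2$. All polynomials have degree less than $p$. We use three standard facts.

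**(F1)** For a cube $Q$ of side $w$, there is a polynomial map $\pi$ with
$$\sup_Q|F-\pi|+w\,\mathrm{Lip}_Q(F-\pi)\lesssim w^{p-d/2}\mathcal E_F(Q)^{1/2}.$$
This is the Sobolev–Poincaré inequality on the unit cube, rescaled.

**(F2)** A polynomial bounded by $a$ on a cube or interval of side $w$ has gradient $\lesssim a/w$ on any fixed multiple of it. On an interval, a bound at $p+1$ equally spaced points suffices. Both statements follow from equivalence of norms.

**(F3)** The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal (van den Dries and Miller 1994). The volumes of the members of a semialgebraic family of bounded sets are definable in it as a function of the parameters (Comte, Lion, and Rolin 2000). Definability is preserved by first-order constructions, including infima. A point can be chosen definably from each member of a definable family of nonempty sets. For a definable family of functions of one real variable, each domain splits into a uniformly bounded number of points and open intervals, on which the function is continuous and monotone (van den Dries 1998, chaps. 3 and 6).

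Fix a closed box $D$. For $x\in D$ and a set $I$ of $k$ coordinates, define
$$\theta_I(F,x,w)=\inf_{0<r\le w}\frac{\mathrm{vol}_k\{y\in D:\ y_i=x_i\ (i\notin I),\ |y-x|\le r,\ |F(y)-F(x)|\le w^{q-1}r\}}{(2r)^k},$$
with $\theta_\emptyset=1$. We omit $I$ when $k=d$. A small value means that $F$ stays near $F(x)$ only on a thin set. The first lemma says that few near-zeros have this property.

**Lemma A.1.** Let $M\ge2$ be an integer. Subdivide a cube $Q_0$ of side $w_0$ at most $\log_2M$ times, each time dividing every cube into $M^d$ equal children. Let $\mathcal T$ be a family of the resulting cubes that is closed under taking parents. Suppose that each $Q\in\mathcal T$, of side $w$, has a polynomial map $\pi_Q$ with
$$\sup_{3Q}|F-\pi_Q|\le w^q,\qquad \mathrm{Lip}_{3Q}(F-\pi_Q)\le w^{q-1}.$$
For $\vartheta>0$, consider the cubes in $\mathcal T$ of side $w$ that contain a point $x\in D$ with $|F(x)|\le w^q$ and $\theta(F,x,w)\le\vartheta$. Their number is at most
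$$M^{c}\big\{\vartheta^{1/(q-1)}(w_0/w)^d+(w_0/w)^{d-1}\big\},\qquad c=c(d,m,p).$$

*Proof.* By scaling, take $w_0=1$. Replacing $r$ by $r/M^{q-1}$ in the definition gives
$$\theta_I(F,x,w)\le M^{(q-1)k}\,\theta_I(F,x,w/M). \tag{A.3}$$
Replacing $r$ by $r/2$ gives, for $x\in Q\cap D$,
$$2^{-k}\theta_I(F,x,w)\le\theta_I(\pi_Q,x,w)\le2^k\theta_I(F,x,w). \tag{A.4}$$

Put $A_k=2(d-k)+1$. Let $\Pi$ be a plane obtained by fixing the coordinates outside $I$. Count the cubes in $\mathcal T$ of side $w$ that contain a point $x\in D\cap\Pi$ with $|F(x)|\le A_kw^q$ and $\theta_I(F,x,w)\le\vartheta$. Let $N_k(w,\vartheta)$ be the largest such count over all $I$ of size $k$ and all $\Pi$. We claim that, for $k\ge1$ and $\vartheta'=M^{(q-1)k}\vartheta$,
$$N_k(w/M,\vartheta)\le cN_k(w,\vartheta')+dM^{d+1}w^{-1}N_{k-1}(w,cM\vartheta'). \tag{A.5}$$

Fix $I$ and $\Pi$, and let $Q$ be the parent of a cube counted on the left. By (A.3), there are at most $N_k(w,\vartheta')$ such parents. By (A.3) and (A.4), each counted child of $Q$ meets
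$$\Sigma=\{x\in Q\cap D\cap\Pi:\ |\pi_Q(x)|\le(A_k+1)w^q,\ \theta_I(\pi_Q,x,w)\le2^k\vartheta'\}.$$
By (F3), these sets belong to a fixed definable family. Its parameters are the coefficients of $\pi_Q$, the numbers describing $Q,D,\Pi$, and $w,\vartheta'$.

For $i\in I$ and $t$ in the $i$th projection of $\Sigma$, choose definably a point $\Gamma(t)\in\Sigma$ with $i$th coordinate $t$. Introduce one more parameter $\vartheta''$. The projection splits into at most $c_*$ points and open intervals such that, on each interval, the coordinates of $\Gamma$ and $\pi_Q\circ\Gamma$ are continuous and monotone, and the inequality
$$\theta_{I\setminus\{i\}}(\pi_Q,\Gamma(t),w)\le\vartheta'' \tag{A.6}$$
holds either everywhere or nowhere. Here $c_*$ depends only on $d,m,p$.

Call $Q$ *long* if, for some $i$, one of these intervals $T$ has length at least $w/M$. A parent that is not long has at most $(2c_*)^k$ counted children. This gives the first term of (A.5).

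Suppose that $Q$ is long. Let $\mu$ be the sum of the variation measures on $T$ of the coordinates of $\Gamma/w$ and $\pi_Q\circ\Gamma/w^q$. By monotonicity, $\mu(T)\le4d(d+m)$. The Hardy–Littlewood maximal inequality gives a point $t_0$ in the middle third of $T$ and a constant $c'=c'(d,m)\ge3$ such that
$$\mu([t_0-h,t_0+h])\le c'Mh/w\qquad\text{for all }h>0.$$
Given $r\le w$, take $h=r/(2c'M)$. For $|t-t_0|\le h$ we have $t\in T$ and
$$|\Gamma(t)-\Gamma(t_0)|\le r/2,\qquad|\pi_Q(\Gamma(t))-\pi_Q(\Gamma(t_0))|\le w^{q-1}r/2 .$$
The set defining $\theta_I$ at $\Gamma(t_0)$ with radius $r$ therefore contains, for each such $t$, the set defining $\theta_{I\setminus\{i\}}$ at $\Gamma(t)$ with radius $r/2$.

If (A.6) fails on $T$, Fubini's theorem shows that the former set has volume at least $2h\vartheta''r^{k-1}$. Hence $\theta_I(\pi_Q,\Gamma(t_0),w)\ge\vartheta''/(2^kc'M)$. With $\vartheta''=4^{k+1}c'M\vartheta'$, this contradicts $\Gamma(t_0)\in\Sigma$. So (A.6) holds throughout $T$.

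Since $|F(\Gamma(t))|\le A_{k-1}w^q$, it follows from (A.4) that $Q$ is counted in the plane $\Pi\cap\{x_i=t\}$, with threshold $2^k\vartheta''$, for every $t\in T$. Integrating over $t$ shows that there are at most $k(M/w)N_{k-1}(w,2^k\vartheta'')$ long parents. Each has $M^d$ children. This proves (A.5).

We deduce by induction on $k$ that
$$N_k(w,\vartheta)\le\Lambda_k\{\vartheta^{1/(q-1)}w^{-k}+w^{1-k}\}.$$
This holds with $\Lambda_0=1$, because $N_0\le 1$ and $N_0=0$ for $\vartheta<1$. For $k\ge1$, the step from $(w/M,\vartheta)$ to $(w,\vartheta')$ preserves the first term in braces and does not increase the second. Iterate (A.5) up to $N_k(1,\cdot)\le1$, which takes at most $j=\log_2M$ steps. We obtain $\Lambda_k\le c^j(1+jM^c\Lambda_{k-1})$, and hence $\Lambda_d\le M^c$. ∎

Until the end of the proof of Theorem 2, $0<\ell\le1/2$, and $x\lessapprox y$ means $x\le y\exp\{c\sqrt{\log(1/\ell)}\}$.

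**Lemma A.2.** Let $D\subset S$ be a closed box, and let $\mathcal E_F(\mathbb R^d)\lesssim1$. Suppose that $N$ points $x\in D$, at mutual distances greater than $2\ell$, satisfy $|F(x)|\lesssim\ell^q$. Let $V$ be the total volume of the disjoint sets
$$W_x=\{y\in D:\ |y-x|\le\ell,\ |F(y)-F(x)|\le\ell^q/4\}.$$
Then $N\lessapprox\ell^{1-d}+\ell^{-d}V^{1/q}$.

*Proof.* Put $j=\lceil\{\log_2(1/\ell)\}^{1/2}\rceil$, $M=2^j$, and $\ell_0=M^{-j}$. Then $\ell/M^2\le\ell_0\le\ell$ and $M\lessapprox1$. Subdivide $S$ as in Lemma A.1, down to side $\ell_0$.

Discard the points with $\mathrm{vol}(W_x)>2V/N$. At least $N/2$ remain. Then go through the levels from finest to coarsest, emptying each cube $Q$ that currently holds fewer than $N\mathcal E_F(3Q)/\{c(j+1)\}$ points. At each level the cubes $3Q$ have bounded overlap, so for large $c$ at most $N/4$ further points are lost. Let $N(Q)$ be the final number of points in $Q$. Later deletions either empty a finer cube or leave it unchanged. Every occupied cube therefore satisfies
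$$\mathcal E_F(3Q)\lessapprox N(Q)/N.$$

Choose $Q_0$, of side $w_0$, to maximize $N(Q)/(Nw^{d-1})$ over all cubes $Q$, where $w$ is the side of $Q$. The maximum $\sigma$ is at least $1/4$. By (F1), for each occupied cube $Q$ the polynomial approximation error on $3Q$ is
$$\lessapprox w^{p-d/2}(\sigma w^{d-1})^{1/2}=\sigma^{1/2}w^q.$$
Thus there is $\Lambda$ with $1\le\Lambda\lessapprox\sigma^{1/2}$ such that $F/\Lambda$ and the occupied subcubes of $Q_0$ satisfy the hypotheses of Lemma A.1, and $|F(x)|/\Lambda\le\ell_0^q$ at all our points.

Taking $r=\ell_0/(4\Lambda)$ in the definition of $\theta$ shows that each remaining point has $\theta(F/\Lambda,x,\ell_0)\lessapprox\sigma^{d/2}V/(N\ell^d)$. The points lie in distinct cubes of side $\ell_0$. Lemma A.1 gives
$$\sigma Nw_0^{d-1}=N(Q_0)\lessapprox\Big(\frac{\sigma^{d/2}V}{N\ell^d}\Big)^{1/(q-1)}\Big(\frac{w_0}{\ell}\Big)^d+\Big(\frac{w_0}{\ell}\Big)^{d-1}.$$
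Now $w_0\le1$, $\sigma\ge1/4$, and $d/2\le q-1$. Hence either $N\lessapprox\ell^{1-d}$ or $(N\ell^d)^q\lessapprox V$. ∎

For a fixed $f$ and $0<\epsilon\le a$, write $B(Q)=\mathrm{vol}\{x\in Q:|f(x)|\le\epsilon\}$.

**Lemma A.3.** Let $Q$ be a box with sides between $w$ and $3w$. Suppose that some polynomial $\pi$ satisfies $\sup_Q|f-\pi|+w\,\mathrm{Lip}_Q(f-\pi)\lesssim a$. Let $Z$ be the set of pairs $(x,z)\in Q^2$ for which the segment $[x,z]$ contains a zero $y$ of $f$ with $|f|\le a$ on $[x,y]$. Then
$$\mathrm{vol}_{2d}(Z)\lesssim w^d(a/\epsilon)B(Q).$$

*Proof.* On a chord of $Q$, let $T$ be a component of $\{|f|\le a\}$ that contains a zero. By (F2), the slope of $f$ on $T$ is $\lesssim a/|T|$. So $|f|\le\epsilon$ on a part of $T$ of length $\gtrsim\epsilon|T|/a$. By Fubini's theorem, for each direction the union of these components has volume $\lesssim(a/\epsilon)B(Q)$. Now integrate over $z$ in polar coordinates centered at $x$. ∎

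*Proof of Theorem 2.* Extend $f$ to $\mathbb R^d$ so that $\mathcal E_f(\mathbb R^d)\lesssim1$ and $\mathrm{Lip}(f)\lesssim1$. Divide $S$ into cubes of side $\ell=1/\lceil2a^{-1/q}\rceil$, so that $\ell^q\le a\lesssim\ell^q$. Let $Q^*$ be the closure of $3Q\cap S$. Call a cube $Q$

- *rough* if $\mathcal E_f(11Q)>\ell^{d-1}$;
- *heavy* if $B(Q^*)>c_6(\epsilon/a)\ell^d$, where $c_6$ is a small constant;
- *crossing* if $f$ takes both values $-a$ and $a$ on $Q^*$.

A cube of any of these types is *exceptional*. If $Q$ is not rough, (F1) gives a polynomial on $11Q$ with error $\lesssim a$.

*Step 1: There are $\lessapprox A^{1/q}\ell^{1-d}$ exceptional cubes.* There are $\lesssim\ell^{1-d}$ rough cubes. The number of heavy cubes is $\lesssim\ell^{-d}\min(1,A\ell^q)\le A^{1/q}\ell^{1-d}$.

Let $Q$ be crossing and not rough. Take a closest pair $x,x'\in Q^*$ with $f(x)=-a$ and $f(x')=a$, and put $s=|x'-x|$. Then $a\lesssim s\le3\ell$. By minimality and the intermediate value theorem, $|f|<a$ at the points of $Q^*$ at distance less than $s/2$ from the midpoint. These points include a cube of side $s/3$. By (F2), $|\nabla f|\lesssim a/s$ within distance $s$ of $x$.

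Round the coordinates of $x'-x$ toward zero, to multiples of a power of 2 comparable to a small constant times $s$. This gives a vector $v$ with $x+v\in Q^*$, $f(x+v)\ge3a/4$, and $|f|\lesssim a$ on $[x,x+v]$. Only $O(\log(1/\ell))$ vectors $v$ can occur. Keep the cubes with the most frequent $v$, and then a fixed proportion of them whose points $x$ are more than $2\ell$ apart. Apply Lemma A.2 with
$$F(y)=\big(f(y+iv/p)\big)_{i=0}^p,\qquad D=S\cap(S-v).$$

If $y\in W_x$, then $[y,y+v]$ lies in $S$ and in the closure of $11Q$, with $f(y)\le-a/2$ and $f(y+v)\ge a/2$. Since $|F(y)|\lesssim a$, (F2) shows that $t\mapsto f(y+tv)$ has slope $\lesssim a$ on $[0,1]$. Hence $|f(y+tv)|\le\epsilon$ for a set of $t$ of measure $\gtrsim\epsilon/a$. Integrating over $y$ gives $V\epsilon/a\lesssim B(S)\le A\epsilon$. Thus $V\lesssim A\ell^q$, and Lemma A.2 completes the count.

*Step 2: The other cubes.* Let $Q$ be nonexceptional. Then $f>-a$ on $Q^*$ or $f<a$ on $Q^*$. In the first case, every pair $(x,z)$ in $Q^*$ with $f(x)<0\le f(z)$ belongs to the set $Z$ of Lemma A.3. In the second case, every pair with $f(z)<0\le f(x)$ does. Therefore the less frequent value of $Sign f$ on $Q^*$ occupies a volume
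$$\lesssim(a/\epsilon)B(Q^*)\le c_6\ell^d. \tag{A.7}$$
Put $Q$ in $G$ if the more frequent value is 1, and outside $G$ otherwise.

Suppose that $f\le-a$ somewhere on $Q^*$. Then the maximum of $|f|$ on $Q^*$ is at least $a$ and is attained at a negative value. By (F2), $f<0$ on a part of $Q^*$ of volume $\gtrsim\ell^d$. For small $c_6$, (A.7) then forces $Q$ to lie outside $G$. The case $f\ge a$ is symmetric, so the inclusions in (4) hold on $Q$.

If $Q'$ is an adjacent nonexceptional cube, then both $Q^*$ and $Q'^*$ contain $Q$. By (A.7), $Q$ and $Q'$ receive the same sign. Removing $N$ cubes from the grid leaves at most $2dN+1$ connected components. Once the $N$ exceptional cubes are known, the rest of $G$ is thus determined by $2dN+1$ signs.

*Step 3: The exceptional cubes.* Subdivide these dyadically until the error bound in (F1) is at most $a/8$. A subdivided cube of side $w$ has $\mathcal E_f\gtrsim a^2w^{d-2p}$. The number of such cubes is therefore $\lesssim(w/\ell)^{2p-d}\ell^{1-d}$, and there are $\lesssim\ell^{1-d}$ subdivisions in all.

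Consider a final cube $Q$, of side $w$. If $|f|>a$ throughout $Q$, use the constant sign of $f$. Otherwise $|f|\lesssim1$ on $Q$. Rounding coefficients then gives a polynomial $\pi$, from a fixed list of $(2/a)^c$, with $\sup_Q|f-\pi|+w\,\mathrm{Lip}_Q(f-\pi)\le a/4$.

Given $z\in Q$ and a sign $\varsigma$, classify $x\in Q$ as follows. Move from $x$ toward $z$, and take the sign of $\pi$ at the first point where $|\pi|\ge a/2$. If there is no such point, take $\varsigma$. Every rule of this kind satisfies the inclusions in (4). If $\varsigma=Sign f(z)$ and the rule disagrees with $Sign f(x)$, then $(x,z)\in Z$. By Lemma A.3, some $z$ gives disagreement of volume $\lesssim(a/\epsilon)B(Q)$.

For fixed $\pi$ and $\varsigma$, these rules form a semialgebraic family of bounded complexity, and hence of bounded Vapnik–Chervonenkis dimension. By Dudley (1978), a fixed list of $(2/a)^c$ of them approximates all the others to within volume $a\,\mathrm{vol}(Q)$. Define $G$ on $Q$ by the approximating member of that list.

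Adding the errors gives $\mathrm{vol}(G\Delta\{f\ge0\})\lesssim(a/\epsilon)B(S)+a\lesssim Aa$. Let $N_*\ge\ell^{1-d}$ be the bound from Step 1. The exceptional cubes, their subdivisions, the rules on the final cubes, and the signs in Step 2 can be chosen in at most $\exp\{cN_*\log(1/\ell)\}$ ways. Since $\ell^{1-d}\lesssim a^{-\rho}$, the theorem follows. ∎

*Proof of Theorem 3.* In this proof $\lessapprox$ hides a factor $\exp(c\sqrt{\log n})$, with $c$ independent of $c_3$. Note that $1/n\le\delta\le1$. The function $f_0=f_t/\delta$ satisfies Assumption A with $s_n=UL\delta$, and $\lambda J(f_0)\lesssim\delta$. For $b\ge\delta$ put $R_b=c(b/\delta^3)^{1/2}$, with $c\ge1$ so large that $\lambda J(f)\le b$ implies $|f|_p\le R_b$. Because $q\ge d/2+1$,
$$1\le(bR_b)^{d/q}\lesssim(b/\delta)^{3d/(2q)}\le(b/\delta)^{1+\rho}. \tag{A.8}$$

We first choose the skeletons. Let $k=\lceil\log_2(1/\delta)\rceil+1$ and $t_j=\gamma/2+j\gamma/(2k)$. For a given $f$, put $B_j=P(|f|\le t_j)$. Some $0\le j<k$ satisfies $B_{j+1}\le2B_j+\delta$, since otherwise $B_k+\delta>2^k\delta\ge2$. Fix such a $j$, and put $t=(t_j+t_{j+1})/2$ and $\omega=\gamma/(8k)$. Let $b'$ be the least number $2^i\delta$, $i\ge0$, that is at least $B_j+\lambda J(f)$. Then $\mathrm{vol}\{|\pm f-t|\le\omega\}\le3Lb'$.

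Apply Theorem 2 to $(\pm f-t)/R_{b'}$, with $\epsilon=a=\omega/R_{b'}$ and $A=3Lb'R_{b'}/\omega$. It gives sets $G^\pm$ with
$$\{\pm f>t+\omega\}\subset G^\pm\subset\{\pm f\ge t-\omega\}.$$
The function $\tilde f=I_{G^+}-I_{G^-}$ is a skeleton, and it vanishes on $\{|f|\le t_j\}$.

Now let $\delta\le b\le5U$ and $\Phi(f)\le b$. Then $B_j+\lambda J(f)\le b$, so $b'\le2b$. There are $O(\log n)$ possible values of $b'$. Theorem 2 and (A.8) give
$$\log|\mathcal G(b)|\lessapprox(bR_b)^{1/q}R_b^\rho=(bR_b)^{d/q}b^{-\rho}\lesssim b\,\delta^{-1-\rho}. \tag{A.9}$$

We also have $\mathrm{vol}\{|f|\le\gamma/2\}\le Lb$. Let $c$ be the constant of Theorem 2 and suppose that $2L^2cb\le u\le1$. Apply that theorem to $f/R_b$, with $\epsilon=\gamma/(2R_b)$, $A=2LbR_b/\gamma$, and $a=u/(2LcA)\ge\epsilon$. The resulting function $2I_G-1$ is within $u/2+b\le u$ of $\tilde f$. Hence
$$H(u,\mathcal G(b))\lessapprox A^{d/q}u^{-\rho}\lesssim(b/\delta)^{1+\rho}u^{-\rho}.$$
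For smaller $u$ the same bound follows from (A.9), and for $u>1$ the entropy is zero.

By (A.9), the first inequality in (3) holds once $n\delta^{1+\rho}\ge\exp(c\sqrt{\log n})$. If $\rho>1$, the integral in (3) is $\lessapprox b\,\delta^{-(1+\rho)/2}$, so a condition of the same form suffices. If $\rho<1$, the integral is
$$\lessapprox(b/\delta)^{(1+\rho)/2}b^{\beta(1-\rho)/2}\le b\,\delta^{\beta(1-\rho)/2-1},$$
so it suffices that $n\delta^{2-\beta(1-\rho)}\ge\exp(c\sqrt{\log n})$. Since $1/\kappa=\max\{1+\rho,\ 2-\beta(1-\rho)\}$, Assumption C holds with $\varepsilon_n=\delta$ when $c_3$ is large. The upper bounds follow from Theorem 1, Corollary 1, and $\kappa\le1/(2-\beta)$.

For the lower bound, let $X$ be uniform. Take a smooth $\varphi$ with $0\le\varphi\le1$, supported in $(-1/2,1/2)^d$ and equal to 1 on $[-1/4,1/4]^d$. For an integer $1/\ell$, let the points $z_i$ be the centers of the $\ell^{1-d}$ cells of a grid on $S\cap\{x_d=1/2\}$. Let $a$ be a small constant times $\ell^q$, and put
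$$f_\sigma(x)=x_d-\tfrac12+a\sum_i\sigma_i\,\varphi((x-z_i)/\ell),\qquad\sigma_i\in\{0,1\}.$$
The sum contributes $\lesssim a^2\ell^{d-2p}\ell^{1-d}=a^2\ell^{-2q}$ to the squared Sobolev norm. Thus $\|f_\sigma\|_{H^p}\le L$. Also $\partial_df_\sigma\ge1/2$, so $P(|f_\sigma|\le u)\le4u$.

Changing $\sigma_i$ changes the sign on a set $E_i$ of volume between $a(\ell/2)^{d-1}$ and $a\ell^{d-1}$, and these sets are disjoint. Let $f^*=(h/2)Sign f_\sigma$ on $\bigcup E_i$ and $f^*=(1/2)Sign f_\sigma$ elsewhere. Assumption B holds both for $h=a^{1/\alpha}$ and for $h=1$.

Neighboring distributions have squared Hellinger distance $\lesssim h^2a\ell^{d-1}\lesssim h^2a^{1+\rho}$. Choose $\ell$ so that this is comparable to a small multiple of $1/n$. Assouad's lemma (Tsybakov 2009, thm. 2.12) then gives a risk $\gtrsim ha$. The two choices of $h$ give the two exponents in the definition of $\kappa$. ∎

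*Proof of Corollary 2.* Condition on the first half of the sample. Apply Corollary 1 to the $O(\log^2n)$ fitted sign functions, with $J=0$ and $\gamma=0$. Assumption C holds with $\varepsilon_n$ of order $(n^{-1}\log\log n)^{1/(2-\beta)}$. The conditional risk is therefore at most a constant times $\varepsilon_n$ plus a constant times the smallest excess error among the fits. For large $n$, one fit has order $p$ and $\lambda=\delta^3$ with an admissible $\delta$ within a factor 2 of the smallest allowed in Theorem 3. Take expectations. ∎

*Proof of Proposition 2.* Put $\delta=c_5/n$. Let $f_t$ be a polynomial, of any degree, whose roots are simple and lie at the jumps of $\bar f$, and whose sign is $\bar f$. Then $f_0=f_t/\delta$ gives $s_n+\lambda J(f_0)\lesssim\delta$.

Call a component of $\{|f|\le\gamma\}$ a *gap* if it contains a zero of $f$. Let $\tilde f$ vanish exactly on the gaps. Because $\beta=1$, both parts of (3) follow from
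$$H_B(c_2b,\mathcal G(b))\le c_2^2nb/4=c_2^2c_5\,b/(4\delta). \tag{A.10}$$

Suppose that $\Phi(f)\le b$, where $\delta\le b\le5U$. Then $\int(f'')^2\lesssim b/\delta^3$, and the gaps $I_1<\dots<I_N$ have total length $\lesssim b$. The interval $T_i$ spanned by $I_i$ and $I_{i+1}$ contains a critical point of $f$, and $f$ varies by at least $\gamma$ on $I_i$. Hence
$$\gamma\le|I_i|\,|T_i|^{1/2}\Big\{\int_{T_i}(f'')^2\Big\}^{1/2}. \tag{A.11}$$
Taking square roots, summing, and applying Hölder's inequality gives $N\lesssim(b/\delta)^{3/4}$. Locating the ends of the gaps on a grid gives $H_B(c_2b,\mathcal G(b))\lesssim(b/\delta)^{3/4}\log n$. For large $c_5$, this proves (A.10) when $b\ge\delta\log^4n$.

Now let $b<\delta\log^4n$, with $n$ large. By (A.11), $|T_i|\gtrsim(\delta/b)^3$, so the distance between gaps exceeds any fixed multiple of $b$. An interior gap contains no critical point, since otherwise $\gamma\lesssim b^{3/2}(b/\delta^3)^{1/2}\to0$. Thus $\tilde f$ has opposite signs on its two sides.

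Since $P(\tilde f\ne\bar f)\lesssim b$, every gap must lie within $O(b)$ of a jump of $\bar f$ or an endpoint of $[0,1]$. Each such neighborhood meets at most one gap. Hence $H_B(c_2b,\mathcal G(b))\lesssim1$, and (A.10) again holds for large $c_5$. Corollary 1 completes the proof. ∎
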